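# A short proof of the strong consistency of the ML, Bayesian and combined estimates of a centered $L_p$ ball in $R^k$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Points are drawn independently and uniformly from a centered $L_p$ ball in $R^k$, $k\ge 2$, with unknown shape $0<p\le\infty$ and radius $r$. Tsai and DasGupta showed that the maximum likelihood estimate of $(p,r)$ is strongly consistent. They showed the same for a Bayesian estimate and a combined estimate, under a proper prior that is positive near the true value and has finite mean volume. We give a short, self-contained proof of all three results, without the condition on the mean volume. It rests on the fact that inclusion between two such balls can be tested along one axis and one diagonal. We also reduce their general Bayesian version of Wald's theorem to a single inequality.

*Keywords and phrases:* Bayes estimate, $L_p$ ball, maximum likelihood, strong consistency, support estimation.

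## 1. Introduction

The range of an animal or the extent of a forest often has to be inferred from scattered points observed inside it. Ripley and Rasson (1977) estimated a convex region by dilating the convex hull of the sample, and Moore (1984) studied Bayes rules under the symmetric difference loss. Brunel (2018) surveys the subject.

Tsai and DasGupta (2004) proposed a parametric model in which the region is an $L_p$ ball. Their main result is the strong consistency of three estimates. They derive it from four general theorems, beginning with a version of the theorem of Wald (1949), and two lemmas that verify the hypotheses. The difficulty lies in these lemmas, which bound likelihood ratios uniformly over a noncompact parameter space. Because of their length, the proofs are referred to the thesis of Tsai (2000). We have not seen the thesis, and we know of no later proof for this model.

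To describe the model, fix $k\ge2$ and give $\Theta=(0,\infty]\times(0,\infty)$ its usual topology. For $\theta=(p,r)\in\Theta$ let
$$B_\theta=\{x\in R^k:\|x\|_p\le r\},\qquad v(\theta)=\lambda(B_\theta),$$
where $\lambda$ is Lebesgue measure, $\|x\|_p=(\sum_j|x_j|^p)^{1/p}$ and $\|x\|_\infty=\max_j|x_j|$. Each ball is compact and is the closure of its interior. The observations $X_1,X_2,\dots$ are independent and uniform on $S=B_{\theta_0}$, where $\theta_0=(p_0,r_0)$. Write $v_0=v(\theta_0)$.

We shall use two classical inequalities (Hardy, Littlewood and Pólya (1952), Chapter II). For $0<p\le q\le\infty$, with $1/\infty=0$,
$$\|x\|_q\le\|x\|_p,\qquad k^{-1/p}\|x\|_p\le k^{-1/q}\|x\|_q. \tag{1}$$
They imply that, once the sample has one point near an axial tip of $S$ and one near a diagonal tip, every ball containing it contains a slightly shrunken copy of $S$. These two points supply all the uniformity in $\theta$ that is needed. The consistency proof therefore requires no volume formula, no covering of $\Theta$, no law of large numbers and no separate treatment of $p_0=\infty$.

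The other ingredients have precedents. Waiting for a sample to hit a few thin boundary regions is the argument used for rectangles by Blumer et al. (1989). Bounding the posterior denominator by the prior mass near the truth goes back to Schwartz (1965). Reiß and Schmidt-Hieber (2017), in a Poisson boundary model, treat the excess and the deficit of the support separately and use a one-sided prior mass condition, as we do. The equality in (7) is a form of the harmonic mean identity; see Newton and Raftery (1994). The contribution here is the reduction to two intercepts and the short, complete proof that results.

## 2. Estimation

We recall the three estimates. Let
$$F_n=\{\theta\in\Theta: X_1,\dots,X_n\in B_\theta\}.$$
The likelihood is $L_n(\theta)=v(\theta)^{-n}\mathbf 1_{F_n}(\theta)$, so a maximum likelihood estimate $\hat\theta_{mle}=(\hat p_{mle},\hat r_{mle})$ minimizes $v$ over $F_n$.

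Given a prior $\pi$, denote posterior expectation by
$$E_ng=\frac1{Z_n}\int_{F_n}g\,v^{-n}\,d\pi,\qquad Z_n=\int_{F_n}v^{-n}\,d\pi .$$
A Bayesian estimate $\hat\theta_{bayes}$ minimizes over $\eta\in\Theta$ the posterior risk
$$\rho_n(\eta)=E_n\,\lambda(B_\theta\triangle B_\eta).$$

Finally, let $m_n$ be a posterior median of $v$. A combined estimate $\hat\theta_{comb}$ is a point of $\{\theta:v(\theta)=m_n\}$ nearest to $\hat\theta_{mle}$ in Euclidean distance. Since $\hat p_{mle}$ can be infinite, we take the difference of two infinite shape parameters to be $0$.

The results below hold for any choice of median and of minimizers. Remark 2 shows that the minima are attained for all large $n$.

## 3. Strong consistency of the estimates

The following theorem contains Corollaries 1–4 of Tsai and DasGupta (2004).

**Theorem 1.** *Let $k\ge2$ and $\theta_0\in\Theta$, and let $X_1,X_2,\dots$ be independent and uniform on $B_{\theta_0}$. For* (b) *and* (c), *let $\pi$ be a probability measure that gives positive mass to every nonempty open subset of some neighborhood of $\theta_0$. Then, with probability one,*

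(a) $\hat\theta_{mle}\to\theta_0$;

(b) $\hat\theta_{bayes}\to\theta_0$;

(c) $m_n\to v_0$ *and* $\hat\theta_{comb}\to\theta_0$.

The assumption on $\pi$ holds, in particular, if it has a density that is positive near $\theta_0$.

### 3.1. Strong consistency of the ML estimate

The boundary of $B_\theta$ crosses the first positive axis at $(r,0,\dots,0)$ and the positive diagonal at $(s,\dots,s)$, where
$$s=rk^{-1/p}.$$
Call $r$ and $s$ the *intercepts* of the ball. Since $1/p=\log(r/s)/\log k$, the map $\theta\mapsto(r,s)$ is a homeomorphism of $\Theta$ onto $\{0<s\le r<\infty\}$. Dilating a ball multiplies both intercepts by the dilation factor. The intercepts of $S$ are denoted by $r_0,s_0$.

**Lemma 1.** *$B_\theta\subset B_{\theta'}$ if and only if $r\le r'$ and $s\le s'$.*

*Proof.* Necessity is seen on the axis and the diagonal. For sufficiency, take $x\in B_\theta$ and apply (1). If $p\le p'$, then $\|x\|_{p'}\le\|x\|_p\le r\le r'$. If $p\ge p'$, then $k^{-1/p'}\|x\|_{p'}\le k^{-1/p}\|x\|_p\le s\le s'$. Either way $x\in B_{\theta'}$. □

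For $0<t<1$ define two caps of $S$:
$$A_t=\{x\in S:\max_j|x_j|>tr_0\},\qquad D_t=\{x\in S:\min_j|x_j|>ts_0\}.$$
Both have positive volume, since for $t<u<1$ they have the respective interior points $(ur_0,0,\dots,0)$ and $(us_0,\dots,us_0)$. Every $x\in B_\theta$ satisfies $\max_j|x_j|\le r$ and $\min_j|x_j|\le s$. Hence, by Lemma 1,
$$\text{a ball that meets both }A_t\text{ and }D_t\text{ contains }tS. \tag{2}$$

With probability one, the sequence $X_1,X_2,\dots$ lies in $S$ and visits both caps for every rational $t$, and therefore for every $t\in(0,1)$. Fix such a sequence. The rest of the proof of Theorem 1 is deterministic. By (2), for each $t\in(0,1)$ and all large $n$,
$$tS\subset B_\theta\qquad\text{for every }\theta\in F_n. \tag{3}$$

**Lemma 2.** *Suppose that $\limsup v(\theta_n)\le v_0$ and that, for each $t\in(0,1)$, eventually $tS\subset B_{\theta_n}$. Then $\theta_n\to\theta_0$. In particular, $\lambda(B_{\theta_n}\triangle S)\to0$ implies $\theta_n\to\theta_0$.*

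*Proof.* Let $(r_*,s_*)\in[0,\infty]^2$ be the limit of the intercepts along a subsequence. It suffices to show that $(r_*,s_*)=(r_0,s_0)$. We have $s_*\le r_*$, and Lemma 1 gives $r_*\ge r_0$ and $s_*\ge s_0$. So the ball $B'$ with intercepts $\min(r_*,2r_0)$ and $\min(s_*,2r_0)$ contains $S$.

For each $t\in(0,1)$, Lemma 1 also gives $tB'\subset B_{\theta_n}$ far enough along the subsequence. Hence $\lambda(B')\le v_0$. The open set $(\operatorname{int}B')\setminus S$ thus has measure zero and is empty. Taking closures gives $B'=S$. As $s_0\le r_0<2r_0$, this forces $(r_*,s_*)=(r_0,s_0)$.

If $\lambda(B_{\theta_n}\triangle S)\to0$, then $v(\theta_n)\to v_0$. Also $B_{\theta_n}$ eventually meets $A_t$ and $D_t$, because they have positive volume. By (2), the first assertion applies. □

*Proof of Theorem* 1(a). Since $\theta_0\in F_n$, we have $v(\hat\theta_{mle})\le v_0$. Apply (3) and Lemma 2. □

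### 3.2. Strong consistency of the Bayesian estimate

*Proof of Theorem* 1(b). The triangle inequality, averaged over the posterior, gives
$$\lambda(B_{\hat\theta_{bayes}}\triangle S)\le\rho_n(\hat\theta_{bayes})+\rho_n(\theta_0)\le2\rho_n(\theta_0).$$
By Lemma 2 it is therefore enough to prove
$$\rho_n(\theta_0)\to0. \tag{4}$$

*Step 1.* Fix $t\in(0,1)$ and let $W_t=\{\theta:S\subset B_\theta\subset t^{-1}S\}$. By Lemma 1, $W_t$ contains the open subset of $\Theta$ given by $r_0<r<r_0/t$ and $s_0<s<s_0/t$. That subset contains $(p_0,ur_0)$ for $1<u<1/t$, so it meets every neighborhood of $\theta_0$. Hence $\pi(W_t)>0$. Since $W_t\subset F_n$,
$$Z_n\ge\pi(W_t)\,(t^{-k}v_0)^{-n}>0. \tag{5}$$

*Step 2.* Take $n$ so large that (3) holds. On $F_n$ we then have $v\ge t^kv_0$, so that $Z_n<\infty$, and
$$\lambda(B_\theta\triangle S)=v(\theta)+v_0-2\lambda(B_\theta\cap S)\le v(\theta)+v_0-2t^kv_0. \tag{6}$$
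Jensen's inequality and (5) give
$$E_nv\le\big(E_n[v^n]\big)^{1/n}=\Big(\frac{\pi(F_n)}{Z_n}\Big)^{1/n}\le t^{-k}v_0\,\pi(W_t)^{-1/n}. \tag{7}$$
Consequently $\limsup\rho_n(\theta_0)\le(t^{-k}+1-2t^k)v_0$. Letting $t\uparrow1$ proves (4). □

### 3.3. Strong consistency of the combined estimate

*Proof of Theorem* 1(c). As $m_n$ is a median, $|v-v_0|\ge|m_n-v_0|$ with posterior probability at least $1/2$. Hence, by (4),
$$|m_n-v_0|\le2E_n|v-v_0|\le2\rho_n(\theta_0)\to0 .$$
Also $v(\hat\theta_{mle})\to v_0$, by (3) and the bound $v(\hat\theta_{mle})\le v_0$. Thus $c_n=(m_n/v(\hat\theta_{mle}))^{1/k}\to1$. The ball with parameter $(\hat p_{mle},c_n\hat r_{mle})$ has volume $m_n$, so the definition of $\hat\theta_{comb}$ gives
$$|\hat\theta_{comb}-\hat\theta_{mle}|\le|c_n-1|\,\hat r_{mle}\to0.$$
Together with (a), this shows that $\hat\theta_{comb}\to\theta_0$, whether $p_0$ is finite or infinite. □

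This completes the proof of Theorem 1.

**Remark 1.** Positivity of the prior was used only to ensure $\pi(W_t)>0$ for all $t$. The prior may also be improper, provided that almost surely $Z_N<\infty$ for some $N$. In that case $Z_n\le(t^kv_0)^{N-n}Z_N<\infty$ for large $n$, and (7) is replaced by $E_nv\le(Z_N/Z_n)^{1/(n-N)}$, which leads to the same limit.

**Remark 2.** If $\theta_j\to\theta$, Lemma 1 gives $tB_\theta\subset B_{\theta_j}\subset t^{-1}B_\theta$ eventually, for each $t\in(0,1)$. So the three estimated sets converge to $S$ in both the Hausdorff and the symmetric difference distance. It also follows that $v$ is continuous, as is $\rho_n$ for large $n$.

This yields the existence of the estimates for large $n$. The sets $\{\theta\in F_n:v(\theta)\le v_0\}$ and $\{\eta:\rho_n(\eta)\le\rho_n(\theta_0)\}$ are closed and contain $\theta_0$. The proofs of (a) and (b) apply to any sequences chosen from them. Hence they eventually lie in a compact neighborhood of $\theta_0$, and the first two minima are attained. The third may be taken within distance $|c_n-1|\hat r_{mle}$ of $\hat\theta_{mle}$, and so is eventually a minimum over a nonempty compact set.

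## 4. Discussion

Theorem 1 did not need a general consistency theorem. For completeness, we give a short proof of the general Bayesian theorem of Tsai and DasGupta, and then recover the two lemmas whose proofs they deferred.

### 4.1. The Bayesian version of Wald's theorem

In this subsection $\{f(x;\theta):\theta\in\Theta\}$ is any jointly measurable family of densities with respect to a $\sigma$-finite measure. The $X_i$ are independent with density $f(\cdot;\theta_0)$, and $L_n(\theta)=\prod_{i\le n}f(X_i;\theta)$. The quantity to be estimated is $\beta(\theta)$, with values in a metric space, and $\beta_0=\beta(\theta_0)$. The next result is Theorem 4 of Tsai and DasGupta (2004). Their Theorem 2 is the case $\beta(\theta)=\theta$.

**Theorem 2.** *Let $\pi$ be a proper prior and $l\ge0$ a loss with $K=\int l(\beta(\theta),\beta_0)\,d\pi<\infty$. Suppose that for each neighborhood $U$ of $\beta_0$ there are measurable sets $W\subset V\subset\Theta$ and $\epsilon>0$ such that*

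(i) $\sup_{\Theta\setminus V}L_n\big/\inf_WL_n\to0$ *almost surely;*

(ii) $\pi(W)>0$;

(iii) $l(\beta(\theta),b)\ge l(\beta(\theta),\beta_0)+\epsilon$ *for all $\theta\in V$ and $b\notin U$.*

*Then any sequence of Bayesian estimates of $\beta(\theta)$ converges to $\beta_0$ almost surely.*

*Proof.* We compare each decision with $\beta_0$, as the original proof does, but leave the posterior unnormalized. A Bayesian estimate minimizes $R_n(b)=\int l(\beta(\theta),b)L_n(\theta)\,d\pi$. By Tonelli's theorem, $R_n(\beta_0)$ has integral $K$ over the sample space, so it is almost surely finite. Using (iii) on $V$ and $l\ge0$ off $V$, we get for every $b\notin U$
$$R_n(b)-R_n(\beta_0)\ \ge\ \epsilon\,\pi(W)\inf_WL_n-K\sup_{\Theta\setminus V}L_n .$$
By (i) and (ii), the right side is almost surely positive for all large $n$, and then every minimizer lies in $U$. Let $U$ run through a countable base at $\beta_0$. □

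### 4.2. The likelihood ratio conditions for $L_p$ balls

We return to the model of Section 1. The following proposition gives Lemmas 1 and 2 of Tsai and DasGupta (2004).

**Proposition 1.** *Take $\beta(\theta)=\theta$, the symmetric difference loss, and a prior as in Theorem* 1. *For each neighborhood $U$ of $\theta_0$ there are sets $W\subset V\subset U$, with $\theta_0\in W$, that satisfy* (i)–(iii). *In particular, Wald's condition $\sup_{\Theta\setminus U}L_n/L_n(\theta_0)\to0$ holds almost surely.*

*Proof.* By Lemma 2 there is $\epsilon>0$ such that $\lambda(B_\eta\triangle S)\ge3\epsilon$ for all $\eta\notin U$. The set $V=\{\theta:\lambda(B_\theta\triangle S)<\epsilon\}$ lies in $U$ and satisfies (iii) by the triangle inequality.

Choose $t\in(0,1)$ with $(t^{-2k}+1-2t^k)v_0<\epsilon$, and put $W=W_t$. Step 1 of Section 3.2 gives (ii). By (6), for large $n$ every $\theta\in F_n$ with $v(\theta)\le t^{-2k}v_0$ belongs to $V$. Thus $W\subset V$, and $L_n\le(t^{2k}/v_0)^n$ off $V$. Since $L_n\ge(t^k/v_0)^n$ on $W$, the ratio in (i) is eventually at most $t^{kn}$. □
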